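# On an Elementary Proof of Testing Lower Bounds under Privacy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds on the error of private tests are a standard way to show that privacy has a statistical cost. Lalanne, Garivier and Gribonval reduce such bounds to a transport problem, and deduce inequalities of Le Cam and Fano type under differential privacy and zero-concentrated differential privacy. We give a short, self-contained proof. Privacy forces an affine inequality between the probabilities of one event at two datasets, and averaging this inequality gives the transport bound. The argument does not use Fano's lemma, convexity of the KL divergence, group privacy for Rényi divergences, or any construction of a multi-marginal coupling. One of the original bounds, pairwise anchoring, is false as printed: we give a counterexample and prove a corrected form. All the other testing bounds are recovered with equal or better constants.

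## 1 Introduction

A statistic computed on personal records can expose the people behind it. Differential privacy (Dwork et al., 2006) and its zero-concentrated variant (Bun & Steinke, 2016) limit this exposure at some price in accuracy. Minimax lower bounds measure that price, usually through a reduction to a test between finitely many hypotheses (Tsybakov, 2009).

Couplings are a central tool for such tests (Acharya et al., 2018; 2021; Canonne et al., 2019). Lalanne, Garivier & Gribonval (2023), hereafter LGG, organize this approach around a transport theorem. It bounds the testing error by the integral of a *similarity function* against a joint coupling of the hypotheses. Its abstract form (their Theorem 5) follows at once from the definition of admissibility. The work lies in exhibiting admissible functions (their Theorems 6 and 7) and in evaluating the integral (their Theorems 1 to 4). This note treats all seven statements.

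For the Fano-type bounds, LGG construct the joint coupling with a theorem of Angel & Spinka (2019). The shortest earlier argument that we know avoids this step, and is our point of comparison. It appears in Kamath et al. (2022, Theorem 1.4), and in transport form in Azize & Basu (2023) and Azize et al. (2024). It has four ingredients:

1. Fano's lemma;
2. convexity of the KL divergence, to pass from mixtures to pairs of coupled datasets;
3. group privacy for divergences, which in the concentrated case rests on a triangle-type inequality between Rényi divergences of different orders (Bun & Steinke, 2016, Section 5);
4. the maximal coupling of two distributions.

We keep the fourth ingredient and replace the first three by an inequality between two numbers, proved directly from the definition of privacy. The same averaging step then gives the bounds of both Le Cam and Fano type. Besides the maximal coupling, we quote only the inequalities of Hölder, Jensen and Pinsker, and apply them only to neighbouring datasets.

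### 1.1 The Testing Error and Private Mechanisms

Let $\mathcal X$ be a Polish space and $d$ the Hamming distance on $\mathcal X^n$. Datasets $x,y$ are *neighbours* if $d(x,y)\le1$. A mechanism $\mathfrak M$ is a Markov kernel on $\mathcal X^n$. Its *acceptance functions* are the maps
$$f(x)=\mathbb P(\mathfrak M(x)\in S),\qquad S\text{ measurable}.$$
If $f$ is an acceptance function, so is $1-f$.

Let $\epsilon,\rho>0$ and $\delta\in[0,1)$. The mechanism is $(\epsilon,\delta)$-DP if $f(x)\le e^\epsilon f(y)+\delta$ for all acceptance functions and all neighbours. It is $\rho$-zCDP if $\mathrm D_\alpha(\mathfrak M(x)\|\mathfrak M(y))\le\rho\alpha$ for all $\alpha>1$ and all neighbours. Here
$$\mathrm D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\int\Big(\frac{dP}{dQ}\Big)^\alpha dQ,$$
with the value $+\infty$ unless $P\ll Q$.

Fix $N\ge2$ distributions $P_1,\dots,P_N$ on $\mathcal X^n$ and an arbitrary test $\Psi$ applied to the output of $\mathfrak M$. Set
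$$f_i(x)=\mathbb P\big(\Psi(\mathfrak M(x))=i\big),\qquad \mathrm{err}=1-\frac1N\sum_{i=1}^N\int f_i\,dP_i .$$
The $f_i$ are acceptance functions with $\sum_i f_i\le1$, and we use nothing else about the test. LGG bound the largest of the $N$ error probabilities, which is at least their average $\mathrm{err}$.

We write $T_{ij}=\mathrm{TV}(P_i,P_j)$. In the *product case* $P_i=p_i^{\otimes n}$, we also write $t_{ij}=\mathrm{TV}(p_i,p_j)$.

### 1.2 Introductory example

Suppose that $\mathfrak M$ is $(\epsilon,0)$-DP. Changing one record at a time gives $f(x)\le e^{\epsilon d(x,y)}f(y)$. If the $P_i$ are point masses at datasets $x_i$ within distance $k$ of some $y$, then $\sum_if_i(x_i)\le e^{\epsilon k}$, so $\mathrm{err}\ge1-e^{\epsilon k}/N$. This is the packing argument (Hardt & Talwar, 2010).

For random datasets, the product $e^{\epsilon d(x,y)}f(y)$ is awkward to integrate because its factors are dependent. We therefore turn it into a sum. For $a,b>0$, the inequality $\ln z\le z-1$ at $z=Nb/a$ reads
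$$a\ln N\le Nb+a\Big(\ln\frac ab-1\Big).\tag{1}$$
An acceptance function of $\mathfrak M$ vanishes everywhere or nowhere. In the second case take $a=f(x)\le1$ and $b=f(y)$, so that $\ln(a/b)\le\epsilon d(x,y)$. In both cases,
$$f(x)\ln N\le Nf(y)+\epsilon\,d(x,y).\tag{2}$$
Under any coupling, the expectations of the two terms in $f$ depend only on the marginals. This is the form that we seek for each privacy notion.

### 1.3 Contributions

The contribution is the proof, which consists of an averaging step (Section 2), four pointwise inequalities (Appendix A) and a binomial computation (Section 3 and Appendix B). We first state the consequences, numbered as in LGG. For $t\in[0,1]$, let
$$G(t)=1-\big(1-e^{-n\epsilon}+ne^{-\epsilon}\delta\big)t,\qquad g(t)=\big(1-(1-e^{-\epsilon})t\big)^n-ne^{-\epsilon}\delta t .$$

**Theorem 1 (Two hypotheses, DP).** *If $N=2$ and $\mathfrak M$ is $(\epsilon,\delta)$-DP, then*
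$$\mathrm{err}\ge\tfrac12\max\{1-T_{12},\ G(T_{12})\}.$$
*In the product case, $\mathrm{err}\ge\frac12g(t_{12})$.*

LGG have $2\delta$ where we have $\delta$. The next statement is the same as theirs.

**Theorem 2 (Two hypotheses, zCDP).** *If $N=2$ and $\mathfrak M$ is $\rho$-zCDP, then*
$$\mathrm{err}\ge\tfrac12\max\big\{1-T_{12},\ 1-n\sqrt{\rho/2}\,T_{12}\big\}.$$
*In the product case, $\mathrm{err}\ge\frac12\big(1-n\sqrt{\rho/2}\,t_{12}\big)$.*

For general $N$, let $Q$ be any distribution dominating all the $P_i$, and denote the non-private Fano bound by
$$F=1-\frac{1+\frac1N\sum_i\mathrm{KL}(P_i\|Q)}{\ln N}.$$

**Theorem 3 (Many hypotheses, DP).** *If $\mathfrak M$ is $(\epsilon,\delta)$-DP, then*
$$\mathrm{err}\ge\max\Bigg\{F,\ \ \frac1{N^2}\sum_{i\ne j}G(T_{ij}),\ \ \mathbf 1_{\delta=0}\bigg(1-\frac{1+\frac{n\epsilon}{N^2}\sum_{i,j}T_{ij}}{\ln N}\bigg)\Bigg\}.$$
*In the product case, the same holds with $g(t_{ij})$ in the second entry and $t_{ij}$ in the third.*

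The second entry corrects the one printed in LGG, which is false and so cannot be proved as stated. Appendix D gives a counterexample. It also shows that our entry implies the printed one whenever the latter is at least $1/N$.

**Theorem 4 (Many hypotheses, zCDP).** *If $\mathfrak M$ is $\rho$-zCDP, then*
$$\mathrm{err}\ge\max\Bigg\{F,\ \ 1-\frac{1+\frac{n^2\rho}{N^2}\sum_{i,j}T_{ij}}{\ln N}\Bigg\}.$$
*In the product case,*
$$\mathrm{err}\ge1-\frac{1+\frac{\rho}{N^2}\sum_{i,j}\big(n^2t_{ij}^2+nt_{ij}\big)}{\ln N}.$$

In Theorems 3 and 4, LGG have the larger quantity $2t/(1+t)$ in place of each total variation $t$. The pairwise argument of Kamath et al. (2022) already avoids this loss. Their additive constant is $\ln2$, whereas we obtain the constant $1$ of LGG.

## 2 From Testing to Two-Marginal Transport

A *cost* is a non-decreasing function $c:\{0,\dots,n\}\to\mathbb R_+$ with $c(0)=0$. Writing $\Pi$ for sets of couplings, let
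$$W_c(P,P')=\inf_{\pi\in\Pi(P,P')}\int c(d(x,y))\,d\pi(x,y).$$

**Definition 1.** *Let $\beta\ge0$ and let $c$ be a cost. The pair $(\beta,c)$ is admissible for $\mathfrak M$ if every acceptance function satisfies*
$$f(x)\le\beta f(y)+c(d(x,y))\qquad\text{for all }x,y\in\mathcal X^n.\tag{3}$$

**Theorem 5 (Transport bound).** *If $(\beta,c)$ is admissible, then*
$$\mathrm{err}\ \ge\ 1-\frac\beta N-\frac1{N^2}\sum_{i,j}W_c(P_i,P_j)\ \ge\ \sup_{\pi\in\Pi(P_1,\dots,P_N)}\int s_{\beta,c}\,d\pi,$$
*where $s_{\beta,c}(x_1,\dots,x_N)=1-\frac\beta N-\frac1{N^2}\sum_{i,j}c(d(x_i,x_j))$.*

*Proof.* Integrate (3), with $f=f_i$, against a coupling of $P_i$ and $P_j$, and take the infimum:
$$\int f_i\,dP_i\le\beta\int f_i\,dP_j+W_c(P_i,P_j).$$
Averaging over the $N^2$ pairs and using $\sum_if_i\le1$ gives the first inequality. The second holds because a joint coupling induces a coupling of each pair. ∎

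The integration step is the easy direction of Kantorovich duality. For two hypotheses and pure DP, a bound of this kind is in Canonne et al. (2019, Section 3). The free slope $\beta$ lets the same step cover bounds of Fano type.

The privacy conditions enter through the next two results, proved in Appendix A.

**Theorem 6 (Admissible pairs for DP).** *If $\mathfrak M$ is $(\epsilon,\delta)$-DP, the following pairs are admissible.*

- **(a) Le Cam pair:** $\beta=1$ and $c(k)=1-e^{-\epsilon k}+ke^{-\epsilon}\delta$.
- **(b) Fano pair, when $\delta=0$:** $\beta=N/\ln N$ and $c(k)=\epsilon k/\ln N$.

**Theorem 7 (Admissible pairs for zCDP).** *If $\mathfrak M$ is $\rho$-zCDP, the following pairs are admissible.*

- **(a) Le Cam pair:** $\beta=1$ and $c(k)=k\sqrt{\rho/2}$.
- **(b) Fano pair:** $\beta=N/\ln N$ and $c(k)=\rho k^2/\ln N$.

For the two Fano pairs, $s_{\beta,c}$ is exactly the corresponding "Fano matching" of LGG. For pair 7(a) and $N=2$, it is their zCDP "Le Cam matching". Appendix C covers their abstract formulation and their anchored similarity functions, neither of which is needed for Theorems 1 to 4.

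## 3 Evaluation via Couplings

It remains to bound $W_c$, which involves only two distributions at a time.

**Fact 1 (Maximal coupling; Lindvall, 2002).** *Two distributions $p,p'$ on a Polish space have a coupling whose coordinates differ with probability exactly $t=\mathrm{TV}(p,p')$.*

To build it, place $p\wedge p'$ on the diagonal and, if $t>0$, add $t^{-1}(p-p')_+\otimes(p'-p)_+$.

**Lemma 1.** *For every cost, $W_c(P_i,P_j)\le c(n)\,T_{ij}$. In the product case, $W_c(P_i,P_j)\le\mathbb E\,c(D)$ with $D\sim\mathrm{Bin}(n,t_{ij})$.*

*Proof.* Under a maximal coupling of $P_i$ and $P_j$, the cost is zero with probability $1-T_{ij}$ and at most $c(n)$ otherwise. In the product case, use $n$ independent maximal couplings of $p_i$ and $p_j$. ∎

**Assembling the proof.** Theorems 1 to 4 follow by inserting Lemma 1 into Theorem 5 for each admissible pair. Appendix B lists the substitutions.

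## A Admissible pairs

### A.1 The case of $(\epsilon,\delta)$-DP

**Proof of Theorem 6.** For neighbours, $f(y)\ge e^{-\epsilon}f(x)-e^{-\epsilon}\delta$. Iterating along a chain of neighbours gives
$$f(y)\ge e^{-\epsilon k}f(x)-ke^{-\epsilon}\delta\qquad\text{whenever }d(x,y)\le k.\tag{4}$$
Since $f(x)\le1$, we get $f(x)-f(y)\le1-e^{-\epsilon k}+ke^{-\epsilon}\delta$, which is (a). Part (b) is inequality (2). ∎

### A.2 The case of $\rho$-zCDP

**Proof of Theorem 7.** (a) For neighbours, Jensen's inequality gives $\mathrm{KL}\le\inf_{\alpha>1}\mathrm D_\alpha\le\rho$ between the two output distributions. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Tsybakov, 2009, Lemma 2.5), gives $f(x)-f(y)\le\sqrt{\rho/2}$. Sum along a chain of neighbours.

(b) The outputs at neighbours have the same null sets, so $f$ vanishes everywhere or nowhere. The first case is trivial. In the second, write
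$$a=f(x)=e^{-u^2},\qquad b=f(y)=e^{-v^2},\qquad u,v\ge0.$$

First let $x,y$ be neighbours. Let $\mu$ be the law of $\mathfrak M(y)$, let $r$ be the density of the law of $\mathfrak M(x)$ with respect to $\mu$, and let $S$ be the event defining $f$. By Hölder's inequality, for every $\alpha>1$,
$$a=\int_Sr\,d\mu\le\Big(\int r^\alpha d\mu\Big)^{1/\alpha}b^{1-1/\alpha}\le\big(e^{\rho\alpha}b\big)^{1-1/\alpha}.\tag{5}$$
That is, $u^2\ge(1-1/\alpha)(v^2-\rho\alpha)$. If $v>\sqrt\rho$, the choice $\alpha=v/\sqrt\rho$ gives $u^2\ge(v-\sqrt\rho)^2$. Hence $v\le u+\sqrt\rho$, which also holds trivially if $v\le\sqrt\rho$.

For arbitrary $x,y$, summing along a chain gives $v\le u+w$ with $w=\sqrt\rho\,d(x,y)$. Since $2uw-1\le u^2w^2$,
$$\ln\frac ab-1=v^2-u^2-1\ \le\ w^2+2uw-1\ \le\ (1+u^2)w^2\ \le\ e^{u^2}w^2=\frac{w^2}a .$$
Substituting in (1) yields $f(x)\ln N\le Nf(y)+\rho\,d(x,y)^2$. ∎

**Remark 1.** Inequality (5) is the probability preservation property of Mironov (2017, Proposition 10). Balle et al. (2022, Section VII) optimize it in $\alpha$ in the same way to bound reconstruction attacks. Inequality (1) is a case of the Fenchel–Young inequality, and reducing Fano-type bounds to inequalities between two probabilities is a known device (Gerchinovitz et al., 2020). The observation made here is that the Lipschitz bound on $\sqrt{\ln(1/f)}$ alone yields the cost $\rho d^2$, with no loss in the constant.

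## B Quantitative bounds

**Proof of Theorems 1 to 4, private terms.** For $D\sim\mathrm{Bin}(n,t)$,
$$\mathbb ED=nt,\qquad\mathbb ED^2\le n^2t^2+nt,\qquad\mathbb Ee^{-\epsilon D}=\big(1-(1-e^{-\epsilon})t\big)^n .$$
Lemma 1 therefore gives the following upper bounds on $W_c(P_i,P_j)$, all of which vanish for $i=j$.

| Pair | $\beta/N$ | General case | Product case |
|---|---|---|---|
| 6(a) | $1/N$ | $1-G(T_{ij})$ | $1-g(t_{ij})$ |
| 6(b) | $1/\ln N$ | $n\epsilon T_{ij}/\ln N$ | $n\epsilon t_{ij}/\ln N$ |
| 7(a) | $1/N$ | $n\sqrt{\rho/2}\,T_{ij}$ | $n\sqrt{\rho/2}\,t_{ij}$ |
| 7(b) | $1/\ln N$ | $n^2\rho T_{ij}/\ln N$ | $\rho(n^2t_{ij}^2+nt_{ij})/\ln N$ |

For $\beta=1$, Theorem 5 reads
$$\mathrm{err}\ge\frac1{N^2}\sum_{i\ne j}\big(1-W_c(P_i,P_j)\big).$$
Row 6(a) thus gives Theorem 1 and the second entry of Theorem 3, and row 7(a) gives Theorem 2. Inserted directly in Theorem 5, rows 6(b) and 7(b) give the third entry of Theorem 3 and Theorem 4. ∎

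**The non-private terms.** These are classical, and we prove them for completeness. The pair $\beta=1$, $c(k)=\mathbf 1_{k>0}$ is admissible for every mechanism. For $N=2$ it gives $\mathrm{err}\ge\frac12(1-T_{12})$.

For $F$, let $r_i=dP_i/dQ$. Apply $\ln z\le z-1$ at $z=N^{f_i}/r_i$, and use the convexity bound $N^{f_i}\le1+(N-1)f_i$, to obtain
$$r_if_i\ln N\le r_i\ln r_i-r_i+1+Nf_i .$$
This also holds where $r_i=0$. Integrating against $Q$ and averaging over $i$ gives $\mathrm{err}\ge F$. ∎

## C The similarity functions of LGG

**The abstract statement.** LGG call $s$ admissible when
$$s(x_1,\dots,x_N)\le1-\frac1N\sum_if_i(x_i)$$
for all datasets, all tests and all mechanisms in the privacy class. Under any $\pi\in\Pi(P_1,\dots,P_N)$, the right side has integral $\mathrm{err}$. Hence $\mathrm{err}\ge\sup_\pi\int s\,d\pi$, which is their Theorem 5. This line is their own argument, and we claim no simplification of it.

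Our Theorem 5, applied to point masses, shows that $s_{\beta,c}$ is admissible in their sense. This proves their Theorem 7 and the Fano matching of their Theorem 6.

**Anchors.** The remaining items of their Theorem 6 use their idea of comparing every dataset with a common one, $z$. Let $m=\max_id(x_i,z)$. Apply (4) to $1-f_i$, from $z$ to $x_i$, and average over $i$:
$$1-\frac1N\sum_if_i(x_i)\ge\frac{N-1}Ne^{-\epsilon m}-me^{-\epsilon}\delta.\tag{6}$$
This is global anchoring, and $z=x_j$ gives projection anchoring. For $N=2$, take $z$ halfway along a shortest chain from $x_1$ to $x_2$. Then $m=\lceil d(x_1,x_2)/2\rceil$, and (6) is their DP Le Cam matching. Only pairwise anchoring is left.

## D A note on pairwise anchoring

Let $h(k)=e^{-\epsilon\lceil k/2\rceil}-2e^{-\epsilon}\delta\lceil k/2\rceil$. LGG state three lower bounds of the form
$$B=\frac1{2N^2}\sum_{i,j}H_{ij},\qquad\text{with }H_{ii}=1.$$
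In their Theorem 6, $H_{ij}=h(d(x_i,x_j))$. In their Theorem 3, $H_{ij}$ is $G\big(\frac{2T_{ij}}{1+T_{ij}}\big)$ or $g\big(\frac{2t_{ij}}{1+t_{ij}}\big)$, with $2\delta$ in place of $\delta$. Their proof applies the two-hypothesis inequality to every pair $(i,j)$, but that inequality is not valid for $i=j$.

**Example 1 (The three printed bounds fail).** Take $n=1$, $N=2$ and $\mathcal X=\{1,2\}$, and let $P_i$ be the point mass at $x_i=i$. Let $\mathfrak M$ return its input with probability $3/4$ and the other value otherwise. It is $(\ln3,0)$-DP, and the identity test errs with probability $1/4$ under each hypothesis. Yet all three bounds equal
$$B=\tfrac18\big(1+1+\tfrac13+\tfrac13\big)=\tfrac13>\tfrac14 .$$

**The corrected bounds.** Apply (6) with $N=2$ to the functions $f$ and $1-f$, at the datasets $x$ and $y$, with a midpoint anchor. This gives $1-f(x)+f(y)\ge h(d(x,y))$, so the pair $(1,1-h)$ is admissible. By Theorem 5, for every $N$, the function
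$$s(x_1,\dots,x_N)=\frac1{N^2}\sum_{i\ne j}h(d(x_i,x_j))=2B-\frac1N$$
is an admissible similarity function.

Likewise, $G$ and $g$ are non-increasing in $t$ and in $\delta$, and $t\le2t/(1+t)$ on $[0,1]$. So the second entry of our Theorem 3 is at least $2B-1/N$, in both the general and the product case.

In all three cases we have therefore proved the lower bound $2B-1/N$. This is twice what remains of $B$ once its diagonal terms are removed, and it is at least the printed value $B$ whenever $B\ge1/N$.
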